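\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\hQ}{\hat{Q}}

\title{Symmetric pessimism in offline RL: A shorter proof, and the hypothesis it needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pessimistic value estimates protect offline reinforcement learning (RL) against overestimation, but their effect on generalization is less clear. The main theorem of \citet{wsb26} states that an infinitely wide network trained on symmetric pessimistic targets acts optimally in unseen contexts once the action gap of the targets exceeds a threshold that does not depend on the level of pessimism. We show that this statement is false without a further hypothesis, and we give a one-paragraph proof of a corrected version. The correction compares the action gap with the spread of the targets across actions, and it still allows arbitrarily large pessimism. The proof reads the difference between two action values off the kernel regression formula and needs no theory of equivariant ensembles. For finite test sets with unique optimal actions and at least three actions, it yields the original statement on exactly those instances where that statement is true.
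\end{abstract}

\section{Introduction}
An offline RL agent cannot try out an action whose value it has overestimated, so many algorithms deliberately learn lower bounds on the true values \citep{levine20,kumar20}. \citet{wsb26} ask what this pessimism costs when the agent must transfer to new contexts that are related to its training contexts by a symmetry. Their Theorem~1 answers that symmetric pessimism of any size costs nothing, provided the targets favor an optimal action by a fixed margin. Their proof invokes the exact equivariance of infinite ensembles \citep{gerken24}, derives a bound on approximate equivariance for vector-valued networks, and then compares a single network with the ensemble.

In this paper, we replace that argument by a direct calculation. The calculation also shows that \emph{the theorem as printed is false}, so we cannot prove it unchanged. The error lies in the last display of the original proof, which passes from the pessimism condition $\hQ\le Q^*$ to
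\begin{equation}\label{eq:slip}
\|\hQ(x)\|_\infty\le\|Q^*(x)\|_\infty\qquad\text{for all training states }x.
\end{equation}
Very negative targets violate \eqref{eq:slip}. In fact, \eqref{eq:slip} caps the level of pessimism at $2\max_x\|Q^*(x)\|_\infty$. No other argument can close this gap: we construct an instance on which \emph{all} symmetric targets with a large action gap fail with probability close to one (Theorem~\ref{thm:counter}).

What we prove instead is Theorem~\ref{thm:main}. It gives the original conclusion, with a threshold independent of the level of pessimism, for a class of targets that contains all those satisfying \eqref{eq:slip} and also contains arbitrarily pessimistic ones. Under a sign condition on the kernel weights it gives the original statement for all symmetric targets (Corollary~\ref{cor:main}). Theorem~\ref{thm:sharp} shows that this condition is necessary on a broad class of instances.

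\section{Background}
We consider a contextual Markov decision process (CMDP) with states in $\mathbb{R}^d$, a finite action set $A$ and discount factor $\gamma$. The context is part of the state and stays fixed during an episode. In zero-shot policy transfer \citep[ZSPT,][]{kirk23}, the agent learns in one set of contexts and is evaluated in another. We write $Q^*(s)\in\mathbb{R}^{|A|}$ for the vector of optimal values, and call its maximizers the optimal actions at $s$.

\textbf{Pessimism } Targets $\hQ:D\to\mathbb{R}^{|A|}$ on a finite set of states $D$ are \emph{pessimistic} if $\hQ\le Q^*$ entrywise. Their level of pessimism is $\eta_{max}=\max_{x\in D,\,a\in A}\big(Q^*(x,a)-\hQ(x,a)\big)$.

\textbf{Infinite width } Let $\Theta$ be the neural tangent kernel (NTK) of a fully connected network, and let its Gram matrix $\Theta(D,D)$ be invertible. At infinite width, training to convergence on the squared error against $\hQ$ produces
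\begin{equation}\label{eq:ntk}
q(s)=\sum_{x\in D}w_x(s)\,\hQ(x)+\xi(s),\qquad \xi(s)=q_0(s)-\sum_{x\in D}w_x(s)\,q_0(x),
\end{equation}
where $w(s)=\Theta(s,D)\Theta(D,D)^{-1}$. Here $q_0$ is the network at initialization, whose coordinates are i.i.d.\ centered Gaussian processes \citep[Proposition~1, Theorem~1 and Section~5]{jacot18}; see also \citet{lee19}. The original proof starts from the same Gaussian process. Note that neither $w$ nor $\xi$ depends on the targets.

\subsection{Generalization-through-invariance}
We use the setting of \citet{wzsb25}, in the form adopted by \citet{wsb26}.

\begin{definition}[GTI-ZSPT]\label{def:gti}
A group $G$ acts orthogonally on states, and $B\le G$ is a finite subgroup. For some set of states $\bar S$, the optimal policy visits $D=B\bar S\supsetneq\bar S$ in the training contexts and $G\bar S$ over all contexts. Moreover, $Q^*(gs)=Q^*(s)$ for all $g\in G$ and $s\in\bar S$.
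\end{definition}

Let $T\subseteq G\bar S$ be the set of states that the optimal policy visits in the testing contexts. For each $s\in T$, fix a nearest point $\bar s$ of $D\cap Gs$. The states $s$ and $\bar s$ have the same optimal actions.

As in the original proof, we establish optimality in the testing CMDP by showing that only optimal actions are chosen on $T$. For this to suffice when optimal actions are tied, the optimal policy in Definition~\ref{def:gti} is taken to randomize over all of them, so that optimal actions never lead out of $T$. We say that $q$ \emph{generalizes} if every policy that is greedy for $q$ is optimal in the testing CMDP.

\section{Theoretical analysis of symmetric pessimism}
We first fix the learning problem and record the statement under discussion.

\begin{definition}[Symmetric Q-value distillation]\label{def:distil}
In a GTI-ZSPT instance, let $q$ be given by \eqref{eq:ntk}, for a network with Lipschitz parameter derivatives (Appendix~\ref{app:noise}). The targets are \emph{symmetric}: they take a single value $\hQ(O)$ on each $B$-orbit $O\subseteq D$. Their \emph{gap} and \emph{spread} are
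\begin{align*}
\delta_Q&=\min_{x\in D}\Big(\max_{a\text{ optimal at }x}\hQ(x,a)-\max_{a'\text{ suboptimal at }x}\hQ(x,a')\Big),\\
\Delta_Q&=\max_{x\in D}\ \max_{a,a'\in A}\big(\hQ(x,a)-\hQ(x,a')\big),
\end{align*}
and we require $\delta_Q>0$.
\end{definition}

The minimum runs over the states that have a suboptimal action. If there are none, there is nothing to prove. Thus $0<\delta_Q\le\Delta_Q$.

\begin{claim}[Theorem 1 of \citealp{wsb26}]
For each $\epsilon\in(0,1)$ there is a finite $C_\Theta(\epsilon)$, depending on the instance and the architecture but not on the targets, with the following property. For all symmetric pessimistic targets with $\delta_Q\ge C_\Theta(\epsilon)$, however large $\eta_{max}$ is, $q$ generalizes with probability at least $1-\epsilon$.
\end{claim}

\subsection{A short proof of the corrected theorem}
Give each orbit the weight $W_O(s)=\sum_{x\in O}w_x(s)$. Say that $O$ \emph{agrees} with $s\in T$ if $\bar s\in O$, or if $O$ and $s$ have the same unique optimal action. We split the total weight into a part that is sure to favor the right action and a remainder:
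\[
\alpha(s)=\sum_{O\text{ agrees with }s}\max\{W_O(s),0\},\qquad \beta(s)=\sum_O|W_O(s)|-\alpha(s).
\]
The initialization enters only through
\[
Z=\sup_{s\in T}\ \max_{a,a'}\big(\xi(s,a)-\xi(s,a')\big).
\]
This random variable is almost surely finite. That is immediate for finite $T$, and otherwise follows from the continuity of $\xi$ (Appendix~\ref{app:noise}). Fix $N(\epsilon)>0$ with $\mathbb{P}[Z<N(\epsilon)]\ge1-\epsilon$. None of $\alpha$, $\beta$ and $N(\epsilon)$ depends on the targets.

\begin{theorem}\label{thm:main}
In the setting of Definition~\ref{def:distil}, suppose that
\[
\alpha(s)\,\delta_Q-\beta(s)\,\Delta_Q\ge N(\epsilon)\qquad\text{for all }s\in T.
\]
Then $q$ generalizes with probability at least $1-\epsilon$, whatever the value of $\eta_{max}$.
\end{theorem}

\begin{proof}
Assume $Z<N(\epsilon)$. Take $s\in T$ and an action $a'$ that is suboptimal at $s$. Let $a$ maximize $\hQ(\bar s,\cdot)$. Since $\delta_Q>0$, the action $a$ is optimal at $\bar s$, and hence at $s$. The difference $d_O=\hQ(O,a)-\hQ(O,a')$ is at least $\delta_Q$ if $O$ agrees with $s$, and $|d_O|\le\Delta_Q$ for every $O$. By \eqref{eq:ntk},
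\[
q(s,a)-q(s,a')\ \ge\ \sum_OW_O(s)\,d_O-Z\ \ge\ \alpha(s)\,\delta_Q-\beta(s)\,\Delta_Q-Z\ >\ 0.
\]
So no greedy policy chooses $a'$ at $s$.
\end{proof}

To put this in the form of the Claim, let
\[
M=2\max_{x\in D}\|Q^*(x)\|_\infty,\qquad \lambda=\sup_{s\in T}\sum_O\big|W_O(s)-\mathbf{1}[\bar s\in O]\big|.
\]
The constant $\lambda$ is finite and independent of the targets. Like the constant in the original proof, it is controlled by how well $B$ approximates $G$ (Appendix~\ref{app:noise}).

\begin{corollary}\label{cor:main}
The conclusion of the Claim holds in each of the following cases.
\begin{enumerate}
\item[(a)] On every instance, for targets with $\Delta_Q\le M$, with $C_\Theta(\epsilon)=\lambda M+N(\epsilon)$.
\item[(b)] If $\lambda<1$, for targets with $\Delta_Q\le\delta_Q+M$, with $C_\Theta(\epsilon)=(\lambda M+N(\epsilon))/(1-\lambda)$.
\item[(c)] If $\beta=0$ on $T$ and $\inf_T\alpha>0$, for all symmetric targets, with $C_\Theta(\epsilon)=N(\epsilon)/\inf_T\alpha$.
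\end{enumerate}
\end{corollary}

\begin{proof}
Case (c) is immediate. In cases (a) and (b), $\delta_Q\ge C_\Theta(\epsilon)$ gives $\delta_Q\ge\lambda\Delta_Q+N(\epsilon)$, which forces $\lambda<1$. Fix $s\in T$. Let $u$ be the weight of the orbit of $\bar s$, and let $v$ be the total absolute weight of the other orbits. Then $|1-u|+v\le\lambda<1$, so $u>0$ and
\[
\alpha(s)\delta_Q-\beta(s)\Delta_Q\ \ge\ u\delta_Q-v\Delta_Q\ \ge\ \delta_Q-\lambda\Delta_Q\ \ge\ N(\epsilon).\qedhere
\]
\end{proof}

All three cases allow unbounded pessimism. The class in (a) contains every symmetric target satisfying \eqref{eq:slip}. It is also closed under subtracting from all actions an arbitrary amount that is constant on each orbit. The class in (b) contains the penalized targets
\begin{equation}\label{eq:penalty}
\hQ_\eta(x,a)=Q^*(x,a)-\eta\,\mathbf{1}[a\text{ is suboptimal at }x],\qquad\eta\ge0,
\end{equation}
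which have $\eta_{max}=\eta$, $\delta_Q\ge\eta$ and $\Delta_Q\le\eta+M$. The symmetric targets in the distillation experiment of \citet{wsb26} have this form. Case (c) is the Claim with no restriction on the targets.

\textbf{Example } Let $D$ be a single orbit and let $\Theta(bx,bx')=\Theta(x,x')$ for $b\in B$. The all-ones vector is then an eigenvector of $\Theta(D,D)$, so $W_D(s)=\sum_{x\in D}\Theta(s,x)\big/\sum_{x\in D}\Theta(\bar s,x)$. Case (c) therefore applies whenever $\Theta$ has a positive lower bound on $T\times D$.

\subsection{The consequences of dropping the extra hypothesis}
The Claim fails on an instance with the same groups as the Rotational Reacher of \citet{wsb26}. It fails even under the weaker reading that \emph{some} symmetric targets should generalize with high probability.

\begin{theorem}\label{thm:counter}
Consider an infinitely wide $\tanh$ network with one hidden layer. There are a constant $c>0$ and a GTI-ZSPT instance with $G=SO(2)$, $B=C_4$ and two actions such that, for all symmetric targets with $\delta_Q>0$,
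\[
\mathbb{P}[q\text{ generalizes}]\le\tfrac12\exp(-c\,\delta_Q^2).
\]
On this instance the pessimistic targets \eqref{eq:penalty} have $\delta_Q=1+\eta$, so the Claim is false.
\end{theorem}

\begin{proof}
We put the states on two nearby circles with opposite optimal actions. The training states of each circle lie next to testing states of the other, where the network copies the wrong preference. Appendix~\ref{app:counter} gives the full argument.
\end{proof}

The failure does not require a large weight on the wrong orbit. Any nonzero weight of the wrong kind can be amplified by symmetric pessimism.

\begin{theorem}\label{thm:sharp}
Suppose that $T$ is finite, $\gamma>0$, $|A|\ge3$, and every state in $D$ has a unique optimal action. Then the Claim holds on the instance if and only if $\beta(s)=0$ and $\alpha(s)>0$ for all $s\in T$.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:main}(c). For necessity, we lower the target of one suboptimal action on one orbit until the greedy action at a testing state changes. Appendix~\ref{app:sharp} gives the full argument.
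\end{proof}

\section{Related works}
\textbf{Generalization through invariance } was introduced by \citet{wzsb25} to analyze policy distillation. The question studied here, the use of $\delta_Q$, and the plan of comparing $s$ with a training state $\bar s$ in its $G$-orbit are taken from \citet{wsb26}. Theirs is the only earlier argument for the Claim that we know of. Both papers build on the results of \citet{gerken24} on equivariant ensembles. Theorem~\ref{thm:main} uses neither those results nor the invariance of the kernel. That an action gap protects a greedy policy against errors in the values is a standard principle \citep{farahmand11}.

\textbf{Kernel regression on symmetric data } is often analyzed by summing over orbits, as in the equivalence between data augmentation and group-averaged kernels \citep[see][]{mei21}. In interpolation theory, the $w_x$ are called cardinal functions, and bounding an interpolant through their absolute sum is the usual Lebesgue constant argument \citep{demarchi10}. The geometry of our counterexample, two interleaved cyclic orbits on parallel circles in $\mathbb{R}^3$, appears in \citet[Section~4.3]{perin25}. They show that the prediction at a held-out point deteriorates as the circles approach each other. We use this configuration in a CMDP whose training orbits are complete, and obtain a failure bound for all symmetric targets.

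\section{Conclusion \& limitations}
Symmetric targets can be arbitrarily pessimistic and still generalize optimally, as long as their gap is large enough compared with their spread. This follows in one step from the kernel regression formula. Symmetry and a large gap alone are not sufficient, because a penalty on one orbit also changes the predictions near other orbits.

Like the original analysis, ours assumes infinite width, training to convergence and an invertible Gram matrix. The condition of Theorem~\ref{thm:main} cannot be met on every instance, and Theorem~\ref{thm:counter} shows that this is unavoidable. We have proved necessity of the sign condition only under the assumptions of Theorem~\ref{thm:sharp}. We make no claim about the second theorem of \citet{wsb26}, and our results do not contradict their experiments.

\begin{thebibliography}{99}
\bibitem[De~Marchi and Schaback(2010)]{demarchi10} S.~De~Marchi and R.~Schaback. Stability of kernel-based interpolation. \emph{Advances in Computational Mathematics}, 32, 2010.
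\bibitem[Farahmand(2011)]{farahmand11} A.~Farahmand. Action-gap phenomenon in reinforcement learning. In \emph{NeurIPS}, 2011.
\bibitem[Gerken and Kessel(2024)]{gerken24} J.~E. Gerken and P.~Kessel. Emergent equivariance in deep ensembles. In \emph{ICML}, 2024. arXiv:2403.03103.
\bibitem[Jacot et~al.(2018)]{jacot18} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018. arXiv:1806.07572.
\bibitem[Kallenberg(2002)]{kallenberg02} O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.
\bibitem[Kirk et~al.(2023)]{kirk23} R.~Kirk, A.~Zhang, E.~Grefenstette, and T.~Rockt\"aschel. A survey of zero-shot generalisation in deep reinforcement learning. \emph{Journal of Artificial Intelligence Research}, 76, 2023.
\bibitem[Kumar et~al.(2020)]{kumar20} A.~Kumar, A.~Zhou, G.~Tucker, and S.~Levine. Conservative Q-learning for offline reinforcement learning. In \emph{NeurIPS}, 2020.
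\bibitem[Lee et~al.(2019)]{lee19} J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}, 2019. arXiv:1902.06720.
\bibitem[Levine et~al.(2020)]{levine20} S.~Levine, A.~Kumar, G.~Tucker, and J.~Fu. Offline reinforcement learning: Tutorial, review, and perspectives on open problems. arXiv:2005.01643, 2020.
\bibitem[Mei et~al.(2021)]{mei21} S.~Mei, T.~Misiakiewicz, and A.~Montanari. Learning with invariances in random features and kernel models. In \emph{COLT}, 2021. arXiv:2102.13219.
\bibitem[Perin and Deny(2025)]{perin25} A.~Perin and S.~Deny. On the ability of deep networks to learn symmetries from data: A neural kernel theory. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2412.11521.
\bibitem[Weltevrede et~al.(2025)]{wzsb25} M.~Weltevrede, M.~A. Zanger, M.~T.~J. Spaan, and W.~B\"ohmer. How ensembles of distilled policies improve generalisation in reinforcement learning. In \emph{NeurIPS}, 2025. arXiv:2505.16581.
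\bibitem[Weltevrede et~al.(2026)]{wsb26} M.~Weltevrede, M.~T.~J. Spaan, and W.~B\"ohmer. Generalization in offline RL: The structure is more important than the amount of pessimism. arXiv:2607.02288, 2026.
\end{thebibliography}

\appendix
\section{Extended background}

\subsection{Finiteness of the constants}\label{app:noise}
For finite $T$, both $\lambda$ and $Z$ are finite with no smoothness assumption. For infinite $T$, fix a compact cube containing the bounded set $G\bar S$. The original proof uses its hypothesis of Lipschitz parameter derivatives as Lipschitz continuity in the state. We take it in the following form: at initialization, for all $s,s'$ in the cube and uniformly in the width,
\[
\mathbb{E}\,\|\nabla_\theta q_\theta(s,a)-\nabla_\theta q_\theta(s',a)\|^2\le L^2\|s-s'\|^2.
\]
A $\tanh$ network with one hidden layer satisfies this, because $\tanh$ and $\tanh'$ are bounded and Lipschitz and the weights are Gaussian.

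By Cauchy--Schwarz, $|\Theta(s,x)-\Theta(s',x)|\le L\sqrt{\Theta(x,x)}\,\|s-s'\|$. Hence $w$ is Lipschitz into $\ell^1$, with some constant $L_w$. Since $w_x(\bar s)=\mathbf{1}[x=\bar s]$,
\[
\lambda\le L_w\sup_{s\in T}\|s-\bar s\|\le L_w\,\kappa\max_{x\in D}\|x\|,\qquad\text{where }\kappa=\sup_{g\in G}\min_{b\in B}\|g-b\|_{op}.
\]

The network output is linear in the last-layer parameters, which are independent standard Gaussians. Conditioning on the other layers gives $\mathbb{E}|q_0(s,a)-q_0(s',a)|^2\le L^2\|s-s'\|^2$. The limiting increments are Gaussian, so their absolute moments of order $d+1$ are $O(\|s-s'\|^{d+1})$. The Kolmogorov--Chentsov theorem \citep[Theorem~3.23]{kallenberg02} states that a process $X$ on a cube in $\mathbb{R}^d$ has a continuous version if $\mathbb{E}|X_s-X_{s'}|^p=O(\|s-s'\|^{d+r})$ for some $p,r>0$. We use this version of $q_0$. Then $\xi$ is continuous on the cube, and $Z$ is measurable and almost surely finite.

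\subsection{Architectures with coupled outputs}
If the NTK couples the output coordinates, \eqref{eq:ntk} holds with matrices $w_x(s)$. The statement that the original argument supports, namely the Claim restricted to targets satisfying \eqref{eq:slip}, still has a direct proof. Let $\Lambda=\sup_{s\in T}\sum_x\|w_x(s)-w_x(\bar s)\|_{\infty\to\infty}$, which is finite as above. Since $\hQ(\bar s)=\sum_xw_x(\bar s)\hQ(x)$,
\[
\|q(s)-\hQ(\bar s)\|_\infty\le\Lambda\max_{x\in D}\|\hQ(x)\|_\infty+\|\xi(s)\|_\infty\le\Lambda M/2+\|\xi(s)\|_\infty .
\]
Choose $N'$ such that $\sup_T\|\xi\|_\infty<N'$ with probability at least $1-\epsilon$. On that event, $\delta_Q\ge\Lambda M+2N'$ makes the right side smaller than $\delta_Q/2$, so every greedy action on $T$ is optimal.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\begin{proof}
We use two facts about the kernel. It is continuous, by Appendix~\ref{app:noise}. Its Gram matrix on any finite set of distinct unit vectors is invertible: Proposition~2 of \citet{jacot18} proves this for every fully connected network with biases, at least one hidden layer and a non-polynomial Lipschitz activation.

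\emph{The instance.} For $h\in[0,1)$, define the unit vectors
\[
s_h(t,\pm)=\big(\sqrt{1-h^2}\cos t,\ \sqrt{1-h^2}\sin t,\ \pm h\big).
\]
Given $h>0$, a context is an angle $t$. Its episode starts in $s_h(t,+)$, moves to $s_h(t+\pi/4,-)$ and then ends, whatever actions are taken. The actions are $+$ and $-$. The reward is $1$ if the action matches the sign of the current state and $0$ otherwise, and $\gamma\in(0,1)$. Thus the matching action is better by exactly $1$, and $Q^*$ is invariant under the group $G=SO(2)$ of rotations about the third axis.

The training contexts are the multiples of $\pi/2$. So $D$ consists of the eight states $x_k=s_h(k\pi/4,(-1)^k)$, $0\le k\le7$, and Definition~\ref{def:gti} holds with $B=C_4$ and $\bar S=\{x_0,x_1\}$. The two orbits are $O_+$, for even $k$, and $O_-$, for odd $k$. The testing context is $\pi/4$, and its episode visits $y_+=s_h(\pi/4,+)$ and $y_-=s_h(\pi/2,-)$.

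\emph{The weights.} At $h=0$ the points $x_k$ are the vertices of a regular octagon, so their Gram matrix is invertible. The weights at $y_\pm$ are therefore continuous in $h$ at $0$. At $h=0$ we have $y_+=x_1$ and $y_-=x_2$, so each $y_\sigma$ gives weight $1$ to $O_{-\sigma}$ and weight $0$ to $O_\sigma$. Fix $h>0$ so small that
\[
W_{O_{-\sigma}}(y_\sigma)\ge\tfrac34\quad\text{and}\quad|W_{O_\sigma}(y_\sigma)|\le\tfrac14\qquad\text{for both }\sigma\in\{+,-\}.
\]
This choice depends only on the kernel.

\emph{The failure.} Take any symmetric targets with $\delta_Q>0$, and put $g_\sigma=\hQ(O_\sigma,\sigma)-\hQ(O_\sigma,-\sigma)\ge\delta_Q$. Choose $\sigma$ with $g_\sigma\le g_{-\sigma}$. By \eqref{eq:ntk}, the difference $Y=q(y_\sigma,\sigma)-q(y_\sigma,-\sigma)$ is Gaussian with mean
\[
W_{O_\sigma}(y_\sigma)\,g_\sigma-W_{O_{-\sigma}}(y_\sigma)\,g_{-\sigma}\ \le\ \tfrac14g_\sigma-\tfrac34g_{-\sigma}\ \le\ -\tfrac12\delta_Q .
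\]
Its variance is at most some $\tau^2>0$ that depends on neither $\sigma$ nor the targets. The Gaussian tail bound gives $\mathbb{P}[Y\ge0]\le\frac12\exp(-\delta_Q^2/(8\tau^2))$. If $Y<0$, every greedy policy takes the wrong action at $y_\sigma$ and loses at least $\gamma$ in return. This proves the theorem with $c=1/(8\tau^2)$.
\end{proof}

The same bound holds if the testing context is drawn uniformly from the circle. Since $q$ is continuous, $Y<0$ implies that the wrong action is taken on a whole arc of contexts.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
\begin{proof}
Only necessity remains. Suppose the Claim holds. Take $\epsilon=1/2$ and the targets \eqref{eq:penalty} with $\eta\ge\max\{C_\Theta(1/2),0\}$. Fix $s\in T$, let $a$ be its optimal action, and write $a_O$ for the optimal action on the orbit $O$. Then $O$ agrees with $s$ exactly when $a_O=a$. Optimal actions are unique and $\gamma>0$, so every policy that is optimal in the testing CMDP visits $s$ with positive probability and chooses $a$ there. Hence $q$ can generalize only if $a$ is the sole maximizer of $q(s,\cdot)$.

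Suppose $\beta(s)>0$. Then some orbit $O$ falls into one of two cases, and we modify the targets by an amount $r>0$.
\begin{itemize}
\item If $W_O(s)<0$, choose $a'\notin\{a,a_O\}$ and lower $\hQ(O,a')$ by $r$.
\item If $W_O(s)>0$ and $a_O\ne a$, put $a'=a_O$ and lower $\hQ(O,a)$ by $r$.
\end{itemize}
In both cases the lowered action is suboptimal on $O$. The targets therefore remain symmetric and pessimistic, and $\delta_Q$ does not decrease. By \eqref{eq:ntk}, $q(s,a)-q(s,a')$ decreases by $r|W_O(s)|$. As $r\to\infty$, the probability that $q$ generalizes tends to $0$, which contradicts the Claim. So $\beta(s)=0$.

If also $\alpha(s)=0$, then every $W_O(s)$ vanishes and $q(s)=\xi(s)$ has i.i.d.\ coordinates. The action $a$ is then the sole maximizer with probability at most $1/|A|<1/2$, which again contradicts the Claim.
\end{proof}

\end{document}
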